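# The Price of Delegating Vertical Equity Through Outcome Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donors often pursue vertical equity by prescribing a minimum percentage of total utility for each player and leaving the allocation to an organization that maximizes the total. We ask what the donor loses by its own standard, and whether it could prescribe something better. Our donor has a weighted proportional-fairness objective and does not observe the convex utility set. It knows only that imposing its ideal percentages reduces total utility by at most a factor $R$. For a fixed number of players with equal priorities, the smallest worst-case welfare loss factor grows as a power of $R$. We find the exact exponent for four types of requirement. As the number of players grows, the exponents tend to $1$ for outcome constraints, $3/4$ if caps are added, $1/2$ for percentages on groups of players, and $1/4$ for arbitrary deterministic requirements. All but the second are also obtained for arbitrary priorities. No fixed finite list of linear indicators, such as those defining the Gini coefficient, improves on the exponent of group percentages. A single convex constraint, which limits the mean log deviation, is exactly optimal among deterministic requirements and loses at most a factor $R^{1/4}$.

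**Keywords:** equity • outcome constraints • delegation • proportional fairness • resource allocation

## 1. Introduction

In health and humanitarian programs, the party that funds an allocation is often not the party that makes it. A donor cares about who is served. An organization knows what is feasible in the field and is judged on volume. The usual link between them is a set of percentages, such as a minimum share of young or poor clients. Breugem and Van Wassenhove (2022) call these *outcome constraints* and bound the volume they cost.

Volume, however, is the organization's objective. The donor imposes percentages because it values something else, and percentages can fail it in two ways. If they are strict, one hard-to-reach player holds back service to everyone. If they are loose, the organization can meet each minimum and give the remainder to one player. Which percentages should the donor choose, and should it use percentages at all?

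We answer these questions for a donor whose objective is weighted proportional fairness. Its information is the kind that Breugem and Van Wassenhove (2022) provide: a bound $R$ on the factor by which its ideal percentages reduce volume. We call the worst-case ratio between the donor's optimal and realized welfare the *price of delegation*. Imposing the ideal percentages keeps this price at most $R$.

We make two contributions. The first is to determine how much better each of four types of requirement can do (Table 1). For outcome constraints, we give percentages that are optimal up to an absolute constant. The second is to identify an exactly optimal deterministic requirement. It is one convex constraint, and its price is at most $R^{1/4}$. With two players it can be written as outcome constraints. With three or more, outcome constraints have a strictly larger exponent.

**Table 1.** Exponent of $R$ in the Smallest Price of Delegation for $n$ Players

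| Requirement | Priorities $w$ | Equal priorities | Limit in $n$ |
|---|---|---|---|
| Outcome constraints | $\sum_i w_i(1-w_i)-\mu(1-\mu)$ | $(n-1)^2/n^2$ | $1$ |
| Outcome constraints and caps | not determined | $\lceil 3(n-1)^2/4\rceil/n^2$ | $3/4$ |
| Group percentages | $\sum_{i<k}w_iw_k$ | $(n-1)/(2n)$ | $1/2$ |
| Any deterministic requirement | $\max_A w(A)(1-w(A))$ | $\lfloor n^2/4\rfloor/n^2$ | $1/4$ |

*Notes.* Here $\mu$ is the smallest priority and $w(A)$ is the total priority of group $A$. The lower bounds in the two middle rows have constants that depend on $n$. All other constants are absolute.

Section 2 reviews the literature, and Section 3 sets up the model. Section 4 states the results, Section 5 illustrates them on vaccine allocation, and Section 6 concludes.

## 2. Related Work

The price of fairness goes back to Bertsimas et al. (2011) and Caragiannis et al. (2012). Bertsimas et al. (2012) study it for $\alpha$-fairness, and Gur et al. (2021) for provider guarantees. Cao et al. (2023) give tight bounds for proportional and max-min fairness with unequal maximum utilities. Celine et al. (2026) treat cake cutting with entitlements. In these papers, the fairness rule is given. Our closest predecessor is Breugem and Van Wassenhove (2022), whose allocation model we use. They present constraint-based and welfare-based fairness schemes as complementary. We measure how well the former can imitate the latter.

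Inequality indices and welfare functions are familiar ingredients of optimization models (Chen and Hooker 2023). Heidari et al. (2018) use a welfare bound as a constraint in learning, and Hu and Chen (2020) show that stricter fairness constraints can lower welfare. The index that turns out to be optimal here is classical (Theil 1967, Atkinson 1970).

Our donor faces a delegation problem (Holmström 1984), in the project-choice form of Armstrong and Vickers (2010). Kleinberg and Kleinberg (2018) prove approximation guarantees for threshold rules when projects are random. Frankel (2014), Guo and Shmaya (2023), and He et al. (2026) use worst-case criteria. Guo and Shmaya (2023) balance the risk of accepting a poor project against the risk of rejecting the only one, and they identify a most permissive optimal rule. Theorem 4(i) adapts that reasoning to convex utility sets. To our knowledge, the exponents in Table 1 and the fourth-root bound are new.

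## 3. Problem Formulation and Definitions

### 3.1. Resource Allocation

The players form the set $N=\{1,\dots,n\}$, with $n\ge2$. For $u\in\mathbb R^n_+$ and $A\subseteq N$, write $u(A)=\sum_{i\in A}u_i$ and $|u|=u(N)$. Let $e_i$ be the $i$th unit vector and $\Delta=\{y\ge0:|y|=1\}$ the set of share vectors.

**Assumption 1.** *The utility set $U\subseteq\mathbb R^n_+$ is compact and convex, contains a strictly positive vector, and is monotone: $0\le v\le u\in U$ implies $v\in U$.*

The donor's priorities are a strictly positive vector $w\in\Delta$ with smallest element $\mu$. Define

$$\mathrm{SYSTEM}(U)=\max_{u\in U}|u|,\qquad \mathrm{FAIR}(U)=\max\{t:tw\in U\}.$$

Given $R>1$, the donor knows only that $U$ belongs to the class $\mathcal U_R$ of utility sets with $\mathrm{SYSTEM}(U)\le R\cdot\mathrm{FAIR}(U)$. Equivalently, the price of fairness of the percentages $w$ is at most $1-1/R$.

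### 3.2. Donor Welfare

The donor evaluates allocations by weighted proportional fairness (Nash 1950):

$$W(u)=\prod_{i\in N}(u_i/w_i)^{w_i},\qquad \mathrm{OPT}(U)=\max_{u\in U}W(u).$$

The function $W$ is concave, nondecreasing, and homogeneous of degree one. Moreover, $W(u)\le|u|$, with equality exactly when $u$ is proportional to $w$.

Within the $\alpha$-fair family (Mo and Walrand 2000), this is the difficult case. Let $W_\alpha(u)=(\sum_iw_i^\alpha u_i^{1-\alpha})^{1/(1-\alpha)}$. For $\alpha<1$, we have $\mu^{\alpha/(1-\alpha)}|u|\le W_\alpha(u)\le|u|$, so imposing nothing loses a factor bounded independently of $R$. For $\alpha>1$, we have $W_\alpha(u)\le\mu^{-1/(\alpha-1)}\min_iu_i/w_i$, so the same holds for imposing the percentages $w$.

### 3.3. Contracts

A *contract* is a closed set $C\subseteq\mathbb R^n_+$ of acceptable outcomes, with $0\in C$. The organization observes $U$ and picks a *best response*, that is, a maximizer of $|u|$ over $U\cap C$. There are no transfers or lotteries. The price of delegation is

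$$\mathrm{POD}(C)=\sup\left\{\frac{\mathrm{OPT}(U)}{W(u)}:\ U\in\mathcal U_R,\ u\text{ a best response in }U\right\},$$

where division by zero gives $\infty$. Ties are thus broken against the donor, but Theorems 1–4 do not depend on this (Section A.7).

A *share contract* has the form $\{ty:t\ge0,\ y\in P\}$ for a nonempty compact set $P\subseteq\Delta$. The outcome constraints for a vector $\omega\ge0$ with $\sigma=|\omega|\le1$ form the share contract

$$C_\omega=\{u\ge0:u_i\ge\omega_i|u|\text{ for all }i\}.$$

## 4. The Price of Delegating Vertical Equity

Proofs are collected in the appendix. We use three exponents:

$$a(w)=\sum_iw_i(1-w_i)-\mu(1-\mu),\qquad b(w)=\sum_{i<k}w_iw_k,\qquad c(w)=\max_{A\subseteq N}w(A)(1-w(A)).$$

Give the pair $\{i,k\}$ weight $w_iw_k$. Then $c(w)$ is the weight of a maximum cut and $b(w)$ is the weight of all pairs. The difference $a(w)-b(w)$ is the weight of the pairs that avoid one player of lowest priority. Hence the three exponents coincide for $n=2$, and $c(w)<b(w)<a(w)$ for $n\ge3$.

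We also use the functions

$$\varphi(\beta)=\beta R^{\beta-1},\qquad \Psi(\beta)=\left(\frac{R-\beta}{1-\beta}\right)^{1-\beta},\qquad\Psi(1)=1.$$

### 4.1. Bounds for Outcome Constraints

**Theorem 1.** *For all priorities $w$ and all $R>1$:*

1. *The ideal percentages have $\mathrm{POD}(C_w)=\Psi(\mu)\ge R^{1-\mu}$.*
2. *Every vector $\omega$ has $\mathrm{POD}(C_\omega)\ge\frac23R^{a(w)}$.*
3. *The percentages $\omega_i=\varphi(w_i)$ have $\mathrm{POD}(C_\omega)\le3R^{a(w)}$.*

The donor therefore does well to understate its priorities, and to understate the small ones most. With two equal players, this lowers the exponent from $1/2$ to $1/4$. With many players of small priority, $a(w)$ is close to one and little is gained.

### 4.2. Bounds for Outcome Constraints with Caps

Loose percentages allow the surplus to be concentrated on one player. Caps are a natural remedy.

**Theorem 2.** *Let $w_i=1/n$ for all $i$, let $R>1$, and let $d=\lceil3(n-1)^2/4\rceil/n^2$. Every contract of the form $\{u\ge0:\underline\omega_i|u|\le u_i\le\overline\omega_i|u|\text{ for all }i\}$ has price at least $R^d/n$. Some contract of this form has price at most $3R^d$.*

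The contract in the proof caps each share at roughly twice the player's priority when $n$ is large.

### 4.3. Bounds for Group Percentages and Linear Indicators

Next, let $G\subset\mathbb R^n$ be a finite list of linear indicators. A *$G$-contract* requires $g\cdot u\ge\theta_g|u|$ for each $g\in G$. The thresholds are arbitrary and may depend on $R$. Minimum percentages for all groups of players are one example. Limits on the Gini coefficient, the Hoover index, the relative range, or the share of the top $k$ players are others, since each of these is a maximum of finitely many linear functions of the shares.

**Theorem 3.** *For all priorities $w$ and all $R>1$:*

1. *The group percentages $u(A)\ge\varphi(w(A))|u|$, for all $A\subseteq N$, have price at most $3R^{b(w)}$.*
2. *For every finite $G$ there is a constant $\kappa_G>0$, depending only on $G$, such that every $G$-contract has price at least $\kappa_GR^{b(w)}$.*

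Thus group percentages already have the best exponent available to any fixed list of linear indicators. The theorem does not cover indicators whose coefficients change with $R$.

### 4.4. Bounds for Arbitrary Contracts

For $\rho\ge1$, define the *index contract* $I_\rho=\{u\ge0:|u|\le\rho W(u)\}$. In terms of the shares $y=u/|u|$, it reads

$$\sum_iw_i\ln(w_i/y_i)\le\ln\rho,$$

which is a limit on the mean log deviation. Let

$$\rho^\star=\sup_{U\in\mathcal U_R}\frac{\mathrm{OPT}(U)}{\max\{W(v):v\in U,\ |v|\le\mathrm{OPT}(U)\}}.$$

**Theorem 4.** *For all priorities $w$ and all $R>1$:*

(i) *A contract with price at most $\rho$ exists if and only if $\rho\ge\rho^\star$. In that case, $I_\rho$ has price at most $\rho$ and contains every contract with price at most $\rho$.*

(ii) *We have $\rho^\star\le R^{1/4}$. If some group has total priority $1/2$, then $\rho^\star\ge(R/2)^{1/4}$.*

(iii) *We have $\frac23R^{c(w)}\le\rho^\star\le3R^{c(w)}$.*

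By part (i), among all contracts that give the donor a stated guarantee, the index contract gives the organization the highest volume on every utility set. For $n=2$, the shares allowed by $I_\rho$ form an interval, so outcome constraints are exactly optimal.

### 4.5. Special Case of Equal Maximum Achievable Utilities

The gap between outcome constraints and the index contract persists when the donor knows that all players have the same maximum achievable utility. With equal priorities, such utility sets satisfy $\mathrm{SYSTEM}(U)/\mathrm{FAIR}(U)\le(n+1)^2/(4n)$ (Breugem and Van Wassenhove 2022, theorem 1).

**Proposition 1.** *Let $w_i=1/n$, and compute the price only over utility sets with $\max_{u\in U}u_i=1$ for all $i$. As $n\to\infty$, every $C_\omega$ has price $\Omega(n/\ln^2n)$, and every contract has price $\Omega(n^{1/4})$. An index contract has price at most $((n+1)^2/(4n))^{1/4}$.*

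### 4.6. Managerial Summary

A donor that distinguishes two client groups gives up nothing, in the worst case, by using well-chosen percentages. With more groups and a large $R$, the form of the requirement matters. Caps and group percentages recover part of the loss. The best guarantee comes from limiting the mean log deviation, and $\frac14\ln R$ is always a valid limit. Checking this requirement takes only the realized shares, which are also needed to check percentages.

## 5. An Application in Vaccine Allocation

### 5.1. Computational Results

We revisit the three-group vaccine instance of Breugem and Van Wassenhove (2022), without diminishing returns. The groups aged 65–74, 75–84, and 85+ have utilities per dose $\bar u=(1300,3200,8700)$, and $U=\{u\ge0:\sum_iu_i/\bar u_i\le1\}$. Priorities are proportional to $\bar u$. The reported bound on the price of fairness is 75%, so we take $R=4$.

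**Table 2.** Three Contracts for the Vaccine Instance

| Contract | Shares (%) | Volume (% of SYSTEM) | Welfare (% of OPT) | Price over $\mathcal U_4$ |
|---|---|---|---|---|
| $\omega=w$ | 9.8, 24.2, 65.9 | 50.6 | 77.7 | 3.75 |
| $\omega_i=\varphi(w_i)$ | 2.8, 8.5, 88.7 | 76.5 | 98.1 | $\ge1.78$ |
| $I_{\sqrt2}$ | 0.9, 6.1, 93.0 | 86.6 | 94.1 | $\le1.42$ |

*Notes.* Under $I_{\sqrt2}$, the shares are proportional to $w_i/(8700/\bar u_i-m)$ with $m\approx0.625$. The bound 1.78 follows from (A.4) and applies to every vector $\omega$.

### 5.2. Insights and Recommendations

Both alternatives to the ideal percentages raise volume and welfare together. On this instance, the reduced percentages give slightly higher welfare than the index contract. The index contract gives higher volume and a better guarantee if the utility set is not the one assumed. It also allows very small shares for some groups, so it suits only a donor whose objective is indeed proportional fairness.

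## 6. Conclusion

We treated outcome constraints as a contract between a donor with a proportional-fairness objective and an organization that maximizes volume. The worst-case performance of such a contract depends on its form, and we determined the exponent for four forms. One convex constraint is optimal and reduces the loss factor from $R$ to at most $R^{1/4}$.

Three questions remain. We have not determined the exponent for caps under unequal priorities. We do not know whether the lower bound for group percentages holds with a constant independent of $n$. Finally, our lower bounds do not cover randomized acceptance rules or payments.

## Appendix. Mathematical Proofs

### A.1. Preliminary Results

Since $x^x\ge e^{-1/e}>2/3$ for $x>0$, and $R\le(R-\beta)/(1-\beta)\le R/(1-\beta)$, we have

$$R^{1-\beta}\le\Psi(\beta)\le\tfrac32R^{1-\beta}.\tag{A.1}$$

The function $\Psi$ is nonincreasing, because $(\ln\Psi)'=1-1/r-\ln r\le0$ with $r=(R-\beta)/(1-\beta)$.

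For nonempty $A\subseteq N$, let $U_A=\{u\ge0:u(A)\le w(A),\ |u|\le R\}$. Then $\mathrm{FAIR}(U_A)=1$, so $U_A\in\mathcal U_R$. If $\beta=w(A)<1$ and $1\le T\le R$, then

$$\max\{W(v):v\in U_A,\ |v|\le T\}=\left(\frac{T-\beta}{1-\beta}\right)^{1-\beta}.\tag{A.2}$$

To see this, put $x=v(A)\le\beta$. The weighted AM–GM inequality gives $W(v)\le(x/\beta)^\beta((T-x)/(1-\beta))^{1-\beta}$, which increases in $x$ on $[0,\beta T]$. The value at $x=\beta$ is attained by the vector that equals $w$ on $A$ and a multiple of $w$ elsewhere. In particular, $\mathrm{OPT}(U_A)=\Psi(w(A))\le R$, and this also holds for $A=N$.

**Lemma 1.** *Let a share contract with share set $P$ have finite price $\rho$. Suppose $y\in P$ minimizes $\gamma\cdot y$ over $P$, where $\gamma\ge0$ has nonempty support $B$. Then*

$$\gamma\cdot y\le\rho W(y)\,\frac{\gamma\cdot w}{\Psi(w(B))}.$$

**Proof.** Let $U=\{u\ge0:\gamma\cdot u\le\gamma\cdot w,\ |u|\le R\}\in\mathcal U_R$. The maximizer of $W$ in $U_B$ equals $w$ on $B$, so it lies in $U$. Hence $\mathrm{OPT}(U)\ge\Psi(w(B))$.

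Let $T=\min\{R,(\gamma\cdot w)/(\gamma\cdot y)\}$. Every acceptable $u\in U$ satisfies $|u|\,\gamma\cdot y\le\gamma\cdot u\le\gamma\cdot w$, and so $|u|\le T$. Therefore $Ty$ is a best response, and $\Psi(w(B))\le\rho TW(y)$. Multiply by $\gamma\cdot y$ and use $T\gamma\cdot y\le\gamma\cdot w$. ∎

Taking $\gamma$ to be the all-ones vector gives $\rho W(y)\ge1$ for every $y\in P$.

We need one further consequence. Suppose that, for each $i$, the same $y$ minimizes a vector $\gamma^i\ge0$ with support $B_i\ni i$, and that $\gamma^i_i\ge\delta\max_k\gamma^i_k$. Lemma 1 and (A.1) give $y_i\le\rho W(y)R^{w(B_i)-1}/\delta$. Taking the $w$-weighted geometric mean and using $\prod_iw_i^{-w_i}\le n$ yields

$$\rho\ge\frac\delta n\,R^{\sum_iw_i(1-w(B_i))}.\tag{A.3}$$

**Lemma 2.** *Every $U\in\mathcal U_R$ contains a vector $v$ with $|v|=\mathrm{OPT}(U)/3$ and $v(A)\ge\varphi(w(A))|v|$ for all $A\subseteq N$.*

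**Proof.** Scale $U$ so that $\mathrm{FAIR}(U)=1$. Let $z$ maximize $W$, let $V=W(z)$, and let $m=(w+z)/2\in U$. For nonempty $A$, put $t=2m(A)/w(A)\ge1$. Then $z/t\in U_A$, so $V\le t\Psi(w(A))$. By (A.1),

$$m(A)\ge\tfrac V3\varphi(w(A)).$$

Among the vectors $0\le v\le m$ that satisfy these inequalities for all $A$, take one with smallest $|v|$. We finish with a standard argument for convex games (Shapley 1971, Sharkey 1982). Each player belongs to a set whose inequality is tight, since otherwise her positive coordinate could be lowered. As $\varphi$ is convex, $A\mapsto\varphi(w(A))$ is supermodular. For tight $A$ and $B$, therefore,

$$v(A\cup B)=v(A)+v(B)-v(A\cap B)\le\tfrac V3\varphi(w(A\cup B)),$$

so $A\cup B$ is tight. Hence $N$ is tight, and $|v|=V/3$. ∎

Under a share contract, every acceptable $u$ has $W(u)\ge|u|\min_PW$. Thus a share contract that accepts the vector of Lemma 2 for every $U$ has price at most $3/\min_PW$. If $P$ is a polytope, concavity implies that the minimum is attained at a vertex.

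### A.2. Proof of Theorem 1

*Part 1.* Let $w_j=\mu$. Lemma 1 with $y=w$ and $\gamma=e_j$ gives $\mathrm{POD}(C_w)\ge\Psi(\mu)$. Conversely, scale $U$ so that $\mathrm{FAIR}(U)=1$. The best response is $w$, with welfare one. Every $z\in U$ has $z_i\le w_i$ for some $i$, and then $z\in U_{\{i\}}$. Hence $W(z)\le\Psi(w_i)\le\Psi(\mu)$.

*Part 2.* Assume the price $\rho$ is finite. Let $w_j=\mu$ and $y=\omega+(1-\sigma)e_j$. For each $i\ne j$, this vector minimizes $y_i$ over $P$, so Lemma 1 gives $y_i/w_i\le\rho W(y)/\Psi(w_i)$. Also, $y_j/w_j\le1/\mu\le\rho W(y)/\mu$. The weighted geometric mean of these inequalities gives

$$\rho\ge\mu^\mu\prod_{i\ne j}\Psi(w_i)^{w_i}\ge\tfrac23R^{a(w)}.\tag{A.4}$$

*Part 3.* The contract accepts the vector of Lemma 2. Each vertex of $P$ has the form $y=\omega+(1-\sigma)e_j$, and $y_j\ge w_j$ because $\omega\le w$. Since $w_j(1-w_j)\ge\mu(1-\mu)$,

$$W(y)\ge\prod_{i\ne j}R^{-w_i(1-w_i)}\ge R^{-a(w)}.\qquad∎$$

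### A.3. Proof of Theorem 2

*Lower bound.* If no share vector is acceptable, the price is infinite. Otherwise, let $y$ be a vertex of $P$. At most one coordinate of $y$ lies strictly between its bounds. We can thus partition $N$ into $L$, $\{j\}$, and $H$, with $y$ at its lower bounds on $L$ and at its upper bounds on $H$. Put $\ell=|L|$ and $h=|H|$, so that $\ell+h=n-1$.

Let $B_i=\{i\}$ for $i\in L$, and $B_i=L\cup\{j,i\}$ otherwise. The vector $y$ minimizes $y(B_i)$ over $P$ in both cases. In the second case, this is because the complement of $B_i$ lies in $H$. Now (A.3) applies with $\delta=1$ and exponent

$$\frac{\ell(n-1)+h+h(h-1)}{n^2}=\frac{(n-1)^2-\ell h}{n^2}\ge d.$$

*Upper bound.* Let $h=\lfloor n/2\rfloor$, $\ell=n-1-h$, and $q=R^{-1/n}$. Define

$$s=(\underbrace{q^{\ell+1},\dots,q^{\ell+1}}_{\ell},\ q,\ \underbrace{1,\dots,1}_{h}).$$

Give every player the minimum share $q^{\ell+1}/|s|$ and the cap $1/|s|$. A vertex of $P$ has at most one coordinate strictly between these bounds, and its coordinates sum to one. This determines it up to order, so the vertices are the permutations of $s/|s|$. Hence $\min_PW=W(s)/|s|$.

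Given $U$, let $V=\mathrm{OPT}(U)$. Take $v$ from Lemma 2 and relabel the players so that $v_1\le\dots\le v_n$. Then

$$v_k\ge\frac{v(\{1,\dots,k\})}k\ge\frac V{3n}q^{n-k}\ge\frac V{3n}q^{h-1}s_k.$$

So $\frac V{3n}q^{h-1}s$ is feasible and acceptable. Every best response $u$ has at least its volume, and therefore

$$W(u)\ge\frac V{3n}q^{h-1}W(s)=\frac V3R^{-[n(h-1)+\ell(\ell+1)+1]/n^2}.$$

The expression in brackets equals $(n-1)^2-\ell h=n^2d$. ∎

### A.4. Proof of Theorem 3

*Part 1.* The contract accepts the vector of Lemma 2. Given $y\in P$, relabel the players so that $y_k/w_k$ is nondecreasing, and let $B_k=\{1,\dots,k\}$. Then

$$y_k/w_k\ge y(B_k)/w(B_k)\ge R^{w(B_k)-1}.$$

Since $\sum_kw_k(1-w(B_k))=b(w)$, we obtain $W(y)\ge R^{-b(w)}$.

*Part 2.* Again we may assume that $P$ is nonempty and the price is finite. Let $G'$ consist of $G$, the unit vectors, the all-ones vector, and its negative. For $y\in P$, let $K(y)$ be the set of vectors $\gamma$ that $y$ minimizes over $P$. By linear programming duality, $K(y)$ is generated by the normals of the constraints active at $y$. It is therefore one of the finitely many cones generated by subsets of $G'$, whatever the thresholds.

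Let $B_k=\{1,\dots,k\}$. For each of these cones and each $k$, fix a nonnegative vector $\gamma$ in the cone with support exactly $B_k$, if one exists. Let $\delta>0$ be the smallest ratio $\gamma_k/\max_i\gamma_i$ among the vectors fixed. It depends only on $G$.

Now let $y$ be the lexicographically smallest point of $P$. For every other vertex $y'$, the first nonzero coordinate of $y'-y$ is positive. Hence $\sum_{i\le k}\varepsilon^{i-1}e_i\in K(y)$ for every $k$ and all small $\varepsilon>0$. So a vector was fixed for $K(y)$ and each $k$. Applying (A.3) to these vectors gives a price of at least $(\delta/n)R^{b(w)}$. ∎

### A.5. Proof of Theorem 4

Throughout, $V=\mathrm{OPT}(U)$ and $z\in U$ attains $V$.

*Part (i).* Suppose $\mathrm{POD}(C)\le\rho$. A nonzero $u\in C$ is a best response in $\{v\ge0:|v|\le|u|\}\in\mathcal U_R$, where the optimal welfare is $|u|$. Hence $|u|\le\rho W(u)$, which proves $C\subseteq I_\rho$.

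Now take any $U\in\mathcal U_R$ and a best response $u$. We have $W(u)\ge\max\{V,|u|\}/\rho$. The vector $v=\min\{1,V/|u|\}\,u$ therefore satisfies $|v|\le V$ and $W(v)\ge V/\rho$. This proves $\rho\ge\rho^\star$.

Conversely, let $\rho\ge\rho^\star$. Each $U\in\mathcal U_R$ contains a vector $v$ with $|v|\le V$ and $W(v)\ge V/\rho$. Since $|z|\ge V$, some point between $v$ and $z$ has volume exactly $V$. By concavity its welfare is at least $V/\rho$, so it lies in $I_\rho$. Every best response $u$ to $I_\rho$ thus has $|u|\ge V$, and $W(u)\ge|u|/\rho\ge V/\rho$.

*Upper bounds in (ii) and (iii).* Scale $U$ so that $\mathrm{FAIR}(U)=1$. Then $w\in U$, $|z|\le R$, and $V=R^\lambda$ for some $\lambda\in[0,1]$.

For (ii), define $v_i=w_i^{1-\lambda}z_i^\lambda$. By AM–GM, $v\le(1-\lambda)w+\lambda z$, so $v\in U$. By Hölder's inequality, $|v|\le|z|^\lambda\le V$. Finally, $W(v)=V^\lambda$, and so

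$$V/W(v)=R^{\lambda(1-\lambda)}\le R^{1/4}.$$

For (iii), let $A=\{i:z_i<Vw_i\}$ and $\beta=w(A)$. Since $W(z)=V$, we have $\beta<1$. Set $x_i=\max\{z_i,w_i\}$ for $i\in A$, and $x_i=Vw_i$ otherwise. Then $x\le w+z$ and $x\le Vw$, so $x/2$ lies in $U$ and has volume at most $V$.

Let $g=\prod_{i\in A}(x_i/w_i)^{w_i}\ge1$. Applying AM–GM outside $A$ gives $V=W(z)\le g\,(R/(1-\beta))^{1-\beta}$. Therefore

$$\frac{W(x)}V=gV^{-\beta}\ge g^{1-\beta}\left(\frac{1-\beta}R\right)^{\beta(1-\beta)}\ge\tfrac23R^{-c(w)}.$$

Hence $V/W(x/2)\le3R^{c(w)}$.

*Lower bounds in (ii) and (iii).* Take $U_A$ with $\beta=w(A)\in(0,1)$, and write $\Psi=\Psi(\beta)$. Applying (A.2) with $T=\Psi$ gives

$$\rho^\star\ge\Psi\left(\frac{1-\beta}{\Psi-\beta}\right)^{1-\beta}\ge(1-\beta)^{1-\beta}\Psi^\beta\ge\tfrac23R^{\beta(1-\beta)}.$$

This proves (iii). For $\beta=1/2$, we have $\Psi^2=2R-1$, and the first inequality gives $(\rho^\star)^4\ge\Psi^4/(2\Psi-1)^2$. This is at least $(\Psi^2+1)/4=R/2$, because for $\Psi\ge1$,

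$$4\Psi^4-(2\Psi-1)^2(\Psi^2+1)=4\Psi^3-5\Psi^2+4\Psi-1>0.\qquad∎$$

### A.6. Proof of Proposition 1

The upper bound is Theorem 4 with $R=(n+1)^2/(4n)$. For the lower bounds, let $A$ contain $k$ players and define $U'_A=\{u\in[0,1]^n:u(A)\le1\}$. All maximum utilities equal one, and $V=\mathrm{OPT}(U'_A)=nk^{-k/n}$.

*Outcome constraints.* Let $k=\lfloor n/\ln n\rfloor$, so that $k^{k/n}\le e$. For large $n$, we have $2\le k\le n/3$. Let $A$ contain the $k$ players with the largest percentages. Then $\omega_i\le\omega(A)/k$ for $i\notin A$.

Suppose first that $\omega(A)\ge1/k$, and let $T=1/\omega(A)\le k$. No acceptable point of $U'_A$ has volume above $T$. Start from $T\omega$ and divide the remaining $(1-\sigma)T$ equally among $2k$ players outside $A$. Each of them ends with at most $1/k+1/2\le1$, so the resulting vector $u$ is a best response. It has $u(A)=1$, and $n-3k$ further players receive at most $1/k$ each. Thus

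$$V/W(u)\ge k^{1-3k/n}\ge k/e^3.$$

Suppose next that $\omega(A)<1/k$. In $\{u\ge0:|u|\le1\}$, the optimal welfare is one, and $y=\omega+(1-\sigma)e_j$ with $j\in A$ is a best response. Its coordinates outside $A$ are below $k^{-2}$, so

$$W(y)\le nk^{-2(1-k/n)}\le e^2n/k^2.$$

In both cases, the price is $\Omega(n/\ln^2n)$.

*Arbitrary contracts.* Let $k=\lfloor n/2\rfloor$, so that $V=\Theta(\sqrt n)$. Let the price be $\rho$, and let $u$ be a best response in $U'_A$. If $|u|\le1$, then $\rho\ge V$. Otherwise, $u$ is also a best response in $\{v\in[0,1]^n:|v|\le|u|\}$, which gives $|u|\le\rho W(u)$. Scaling as in Section A.5 yields $v\in U'_A$ with $|v|\le V$ and $W(v)\ge V/\rho$. By AM–GM, $W(v)\le V\,(V/(n-k))^{1-k/n}$. Hence

$$\rho\ge\left(\frac{n-k}V\right)^{1-k/n}=\Omega(n^{1/4}).\qquad∎$$

### A.7. Ties and Dominated Allocations

Let $u\neq0$ be a best response to a share contract in $U\in\mathcal U_{R'}$, where $1<R'<R$. Let $U^\varepsilon$ be the convex hull of $(1-\varepsilon)U$ and the box $[0,u]$. Then $(1-\varepsilon)U\subseteq U^\varepsilon\subseteq U$, so $U^\varepsilon\in\mathcal U_R$ for small $\varepsilon$.

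Every point of $U^\varepsilon$ outside $[0,u]$ lies in $tU$ for some $t<1$. If such a point is acceptable, its volume is at most $t|u|$. If it dominated $u$, then $u/t$ would be feasible and acceptable in $U$, which is impossible. So $u$ is the unique best response in $U^\varepsilon$ and is undominated there. Letting $\varepsilon\to0$ and then $R'\to R$ shows that the lower bounds of Theorems 1–3 hold under any tie-breaking rule. They also hold if the organization afterwards moves to an undominated allocation.

In Theorem 4, ties matter only for the inclusion $C\subseteq I_\rho$. Applying the same construction to $\{v\ge0:|v|\le|u|\}$ makes $u$ the unique maximizer of volume, and the inclusion follows as $\varepsilon\to0$.
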